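# Well-posedness for bilevel lexicographic equilibrium problems on compact metric spaces: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Wangkeeree, Bantaojai and Yimmuang (*J. Inequal. Appl.* 2015:163) asserts the well-posedness and unique well-posedness of a two-objective bilevel lexicographic equilibrium problem. It assumes a compact metric space, the existence of solutions, and certain semicontinuity and level-closedness conditions. We show that the first assertion is false as printed, even for polynomial data. Under the same assumptions, a short direct argument gives three results. The first assertion is true for sequences satisfying the componentwise inequalities used in the published proof. For arbitrary approximating sequences, it is true exactly when one further condition holds. The uniqueness assertion is true without change.

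**Keywords:** lexicographic order; bilevel equilibrium problems; approximating sequences; well-posedness; level closedness

## 1 Introduction

The equilibrium model of Blum and Oettli [1] gives a common language for optimization, variational inequalities and games. Well-posedness, in the sense going back to Tikhonov [2], asks whether points that nearly solve such a problem must approach true solutions. Bilevel problems, whose feasible set is the solution set of another equilibrium problem, were studied from this viewpoint by Anh, Khanh, Van and Yao [3]. Anh, Khanh and Van [4] treated them under level-closedness assumptions.

Equilibrium problems with the lexicographic order were investigated by Konnov [5] and by Bianchi, Konnov and Pini [6]. Their stability is delicate because the ordering cone is not closed: a positive first coordinate can tend to zero and expose a negative second coordinate. For one-level problems, Anh, Duy, Kruger and Thao [7] dealt with this by requiring lower semicontinuity of the set on which the first objective vanishes. Later work on the one-level problem includes [8, 9].

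Wangkeeree, Bantaojai and Yimmuang [10] combined the settings of [4] and [7]. Their main result, [10, Theorem 3.2], concerns a lexicographic problem with objective $F=(F_1,F_2)$ on the solution graph of a parametric lexicographic quasiequilibrium problem. Its proof shows that one solution map is closed, that a second is upper semicontinuous, and that a solution set is compact. It then extracts a convergent subsequence and passes to the limit at the upper level.

The purpose of this paper is to simplify that proof. **The theorem cannot be proved in full as printed, because its first assertion is false** (Example 3.3). Step IV of the published proof replaces a lexicographic inequality by two coordinate inequalities, and the second of these does not follow. Keeping the hypotheses of [10], namely compactness, solvability and conditions (i)-(vi) of Section 3, we prove the following.

- The first assertion holds for the sequences that Step IV actually treats.
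- For all approximating sequences, it holds if and only if an additional condition (vii) is satisfied.
- The uniqueness assertion holds as printed, and needs no continuity assumption on $F$.

The simplification is to extract the subsequence first and test its limit directly. No upper semicontinuity of a solution map, compactness of a solution set, or theorem on compact-valued maps is then needed. The two limit passages in our Lemma 3.1 are those of Step I and Lemma 3.1 in [10], and the zero-set device is due to [7]. Our contribution is the removal of the intermediate steps, together with the counterexample and the corrected treatment of the upper level. We know of no earlier correction or shorter proof.

Section 2 fixes the definitions. Section 3 contains the corrected theorem, the counterexample, and a sufficient condition stated in terms of the data. Section 4 treats optimization problems with the same constraints.

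## 2 Preliminaries

As in [10, Theorem 3.2], the objectives take values in $\mathbb R^2$. Let $\ge_l$ be the lexicographic order and let $e=(0,1)$. For $a\in\mathbb R^2$ and $\varepsilon\ge0$,
$$
a+\varepsilon e\ge_l0\quad\Longleftrightarrow\quad a_1\ge0\ \text{ and }\ \bigl(a_1=0\Rightarrow a_2+\varepsilon\ge0\bigr).\tag{2.1}
$$

Let $X,\Lambda$ be metric spaces, put $Y=X\times\Lambda$, and fix $\bar\lambda\in\Lambda$. The data are maps $K_1,K_2:Y\to2^X$, $f=(f_1,f_2):X\times X\times\Lambda\to\mathbb R^2$ and $F=(F_1,F_2):Y\times Y\to\mathbb R^2$. The lower-level problem (LQEP) has the solution sets
$$
S_f(\lambda)=\{x\in K_1(x,\lambda)\mid f(x,y,\lambda)\ge_l0\ \ \forall y\in K_2(x,\lambda)\}.
$$
Write $G=\{(x,\lambda)\mid x\in S_f(\lambda)\}$. The upper-level problem is

(LVQEPLEC) find $\bar{\mathbf x}\in G$ with $F(\bar{\mathbf x},\mathbf y)\ge_l0$ for all $\mathbf y\in G$.

We also use the auxiliary maps of [10]:
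$$
Z_{1,f}(\lambda)=\{x\in K_1(x,\lambda)\mid f_1(x,y,\lambda)\ge0\ \ \forall y\in K_2(x,\lambda)\},
$$
$$
Z_f(x,\lambda)=\begin{cases}\{z\in K_2(x,\lambda)\mid f_1(x,z,\lambda)=0\}&\text{if }x\in Z_{1,f}(\lambda),\\ X&\text{otherwise.}\end{cases}
$$

**Definition 2.1** [10] A sequence $\mathbf x_n=(x_n,\lambda_n)$ with $\lambda_n\to\bar\lambda$ is *approximating for* (LQEP) if there are $\varepsilon_n\downarrow0$ such that
$$
x_n\in K_1(x_n,\lambda_n),\qquad f(x_n,y,\lambda_n)+\varepsilon_ne\ge_l0\quad\forall y\in K_2(x_n,\lambda_n).\tag{2.2}
$$
It is *approximating for* (LVQEPLEC) if also
$$
F(\mathbf x_n,\mathbf y)+\varepsilon_ne\ge_l0\quad\forall\mathbf y\in G.\tag{2.3}
$$

Increasing $\varepsilon_n$ preserves these inequalities, so one sequence of tolerances can serve both levels. Subsequences of approximating sequences are again approximating.

In Step IV of the proof of [10, Theorem 3.2], (2.3) is taken to mean
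$$
F_1(\mathbf x_n,\mathbf y)\ge0\quad\text{and}\quad F_2(\mathbf x_n,\mathbf y)+\varepsilon_n\ge0\quad\forall\mathbf y\in G.\tag{2.4}
$$
This implies (2.3), but not conversely. We call a sequence with $\lambda_n\to\bar\lambda$ *componentwise approximating* if it satisfies (2.2) and (2.4) for some $\varepsilon_n\downarrow0$.

**Definition 2.2** [10] A problem is *well-posed at* $\bar\lambda$ if it is solvable and each approximating sequence has a subsequence tending to a solution. It is *uniquely well-posed at* $\bar\lambda$ if it has exactly one solution, this solution has the form $(\bar x,\bar\lambda)$, and each approximating sequence tends to it.

**Definition 2.3** Let $Q$ be a set-valued map between metric spaces, and let $h$ be a function on a metric space.

- $Q$ is *closed at* $w$ if $w_n\to w$, $v_n\in Q(w_n)$ and $v_n\to v$ imply $v\in Q(w)$.
- $Q$ is *lower semicontinuous* (lsc) *at* $w$ if every open set meeting $Q(w)$ meets $Q(w')$ for all $w'$ near $w$.
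- $h$ is *upper $0$-level closed at* $w$ if $w_n\to w$ and $h(w_n)\ge0$ imply $h(w)\ge0$ [4, 7].
- $h$ is *strongly upper $0$-level closed at* $w$ if $w_n\to w$, $0\le r_n\to0$ and $h(w_n)+r_n\ge0$ imply $h(w)\ge0$ [7].
- $h$ is *lower pseudocontinuous at* $w$ if $w_n\to w$ and $h(v)<h(w)$ imply $h(v)<\liminf_n h(w_n)$ [11].

If $Q$ is lsc at $w$, $w_n\to w$ and $v\in Q(w)$, then every ball about $v$ meets $Q(w_n)$ for large $n$. Hence there are $v_n\in Q(w_n)$, defined for large $n$, with $v_n\to v$. In the two level-closedness properties it is enough that the inequality holds for infinitely many $n$, since one may pass to a subsequence.

## 3 Lexicographic equilibrium problems with lexicographic equilibrium constraints

Besides compactness of $X$, the hypotheses of [10, Theorem 3.2] are the following. The point $\bar x$ is not quantified there. We let it range over $X$, as the proof in [10] requires.

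(i) At every point of $Y$, $K_1$ is closed and $K_2$ is lsc.

(ii) $Z_f$ is lsc at $(x,\bar\lambda)$ whenever $x\in Z_{1,f}(\bar\lambda)$.

(iii) $f_1$ is upper $0$-level closed at every point of $K_1(\bar x,\bar\lambda)\times K_2(\bar x,\bar\lambda)\times\{\bar\lambda\}$.

(iv) $f_2$ is strongly upper $0$-level closed at the same points.

(v) For each $\mathbf y\in Y$, $F_1(\cdot,\mathbf y)$ is upper $0$-level closed at $(\bar x,\bar\lambda)$.

(vi) For each $\mathbf y\in Y$, $F_2(\cdot,\mathbf y)$ is strongly upper $0$-level closed at $(\bar x,\bar\lambda)$.

The existence of solutions is a standing assumption of [10, Section 1]. It does not follow from (i)-(vi), as the constant map $F=(-1,0)$ shows, so we state it explicitly.

**Lemma 3.1** *Let $X$ be compact and let* (i)-(iv) *hold. Then each approximating sequence for* (LQEP) *has a subsequence tending to a point $(\bar x,\bar\lambda)\in G$.*

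*Proof* Pass to a subsequence with $x_n\to\bar x$. Since $K_1$ is closed, $\bar x\in K_1(\bar x,\bar\lambda)$. By (2.1) and (2.2), $x_n\in Z_{1,f}(\lambda_n)$.

Given $y\in K_2(\bar x,\bar\lambda)$, use (i) to choose $y_n\in K_2(x_n,\lambda_n)$ tending to $y$. Then $f_1(x_n,y_n,\lambda_n)\ge0$, so $f_1(\bar x,y,\bar\lambda)\ge0$ by (iii). Thus $\bar x\in Z_{1,f}(\bar\lambda)$.

If $f_1(\bar x,y,\bar\lambda)=0$, then $y\in Z_f(\bar x,\bar\lambda)$, and (ii) gives $z_n\in Z_f(x_n,\lambda_n)$ tending to $y$. These points lie in $K_2(x_n,\lambda_n)$ and satisfy $f_1(x_n,z_n,\lambda_n)=0$, so (2.2) gives $f_2(x_n,z_n,\lambda_n)+\varepsilon_n\ge0$. By (iv), $f_2(\bar x,y,\bar\lambda)\ge0$. Hence $\bar x\in S_f(\bar\lambda)$ by (2.1). □

**Theorem 3.2** *Let $X$ be compact, let* (i)-(vi) *hold, and suppose that* (LVQEPLEC) *has a solution.*

(a) *Each componentwise approximating sequence has a subsequence tending to a solution.*

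(b) (LVQEPLEC) *is well-posed at $\bar\lambda$ if and only if the following condition holds:*

> (vii) *if an approximating sequence $\{\mathbf x_n\}$ tends to $\bar{\mathbf x}$, and $\mathbf y\in G$ satisfies $F_1(\mathbf x_n,\mathbf y)>0$ for all $n$ and $F_1(\bar{\mathbf x},\mathbf y)=0$, then $F_2(\bar{\mathbf x},\mathbf y)\ge0$.*

(c) *If $S_f(\bar\lambda)$ is a singleton and* (LVQEPLEC) *has a unique solution $\bar{\mathbf x}=(\bar x,\bar\lambda)$, then the problem is uniquely well-posed at $\bar\lambda$. This part does not need* (v)-(vii).

*Proof* Let $\{\mathbf x_n\}$ be approximating. By Lemma 3.1 we may pass to a subsequence tending to some $\bar{\mathbf x}=(\bar x,\bar\lambda)\in G$. Fix $\mathbf y\in G$. Since $F_1(\mathbf x_n,\mathbf y)\ge0$, condition (v) gives $F_1(\bar{\mathbf x},\mathbf y)\ge0$. It remains to show that $F_2(\bar{\mathbf x},\mathbf y)\ge0$ when $F_1(\bar{\mathbf x},\mathbf y)=0$.

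If $F_2(\mathbf x_n,\mathbf y)+\varepsilon_n\ge0$ for infinitely many $n$, this follows from (vi). Under (2.4) that is always the case, which proves (a).

Otherwise (2.3) forces $F_1(\mathbf x_n,\mathbf y)>0$ for all large $n$, and (vii) applies to a tail of the sequence. So (vii) implies well-posedness. Conversely, for a well-posed problem the limit of a convergent approximating sequence is a solution, which gives (vii). This proves (b).

In (c), $S_f(\bar\lambda)=\{\bar x\}$. By Lemma 3.1, every subsequence of an approximating sequence has a further subsequence tending to $(\bar x,\bar\lambda)$. Hence the whole sequence tends to that point. □

Part (a) is the first assertion of [10, Theorem 3.2], with approximating sequences understood as in Step IV of its proof. Part (c) contains its second assertion. With Definition 2.1, the first assertion amounts to the claim that (vii) is automatic. This is so when $F_1\equiv0$, or when $F_2\ge0$ on $G\times G$, but not in general.

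**Example 3.3** (Condition (vii) cannot be omitted) Let $X=\Lambda=[0,1]$, $K_1=K_2\equiv X$, $f\equiv(0,0)$, and
$$
F\bigl((x,\lambda),(y,\mu)\bigr)=\bigl(x(x-y)^2,\ x-y\bigr).
$$
Then $G=Y$ and $Z_f\equiv X$. All the set-valued maps are constant and all the functions are polynomials, so (i)-(vi) hold at every point. Moreover, $F$ vanishes on the diagonal.

If $x>0$, then $F_1>0$ for $y\ne x$ and $F=(0,0)$ for $y=x$, so $(x,\lambda)$ is a solution. If $x=0$, the choice $y=1$ gives $F=(0,-1)$, so $(0,\lambda)$ is not a solution. The solution set is therefore $(0,1]\times\Lambda$.

The points $\mathbf x_n=(1/n,\bar\lambda)$ are exact solutions, so they form an approximating sequence. They tend to $(0,\bar\lambda)$, which is not a solution. Thus the problem is not well-posed at any $\bar\lambda$, and the first assertion of [10, Theorem 3.2] is false. The failure of Step IV is visible from
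$$
F\bigl(\mathbf x_n,(1,\bar\lambda)\bigr)=\Bigl(\tfrac1n\bigl(1-\tfrac1n\bigr)^2,\ \tfrac1n-1\Bigr),
$$
which is lexicographically nonnegative although its second coordinate tends to $-1$.

**Remark 3.4** This example transfers to the upper level the mechanism that [10, Example 3.6] exhibits at the lower level. It also disproves [10, Theorem 3.13(ii)]. The closedness and semicontinuity hypotheses of that result hold, and every subset of the compact space $Y$ has measure of noncompactness zero.

Condition (vii) identifies exactly what is missing, but it refers to approximating sequences. A condition on the data is obtained by using the idea of [7] at the upper level as well. Put
$$
P=\{\mathbf x=(x,\lambda)\in Y\mid x\in Z_{1,f}(\lambda),\ F_1(\mathbf x,\mathbf y)\ge0\ \ \forall\mathbf y\in G\},
$$
$$
T(\mathbf x)=\begin{cases}\{\mathbf y\in G\mid F_1(\mathbf x,\mathbf y)=0\}&\text{if }\mathbf x\in P,\\ Y&\text{otherwise.}\end{cases}
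$$
A similar map $Z_F$ appears in [10], but no continuity is required of it. We allow $P$ to contain points outside $G$ because an approximating sequence need not lie in $G$.

**Theorem 3.5** *Let $X$ be compact, let* (i)-(v) *hold, and suppose that* (LVQEPLEC) *has a solution. Assume that, for each $\bar{\mathbf x}=(\bar x,\bar\lambda)\in P\cap G$, the map $T$ is lsc at $\bar{\mathbf x}$ and $F_2$, as a function on $Y\times Y$, is strongly upper $0$-level closed at every point of $\{\bar{\mathbf x}\}\times T(\bar{\mathbf x})$. Then* (LVQEPLEC) *is well-posed at $\bar\lambda$.*

*Proof* An approximating sequence $\{\mathbf x_n\}$ lies in $P$ by (2.1)-(2.3). By Lemma 3.1 and (v), we may assume that it tends to some $\bar{\mathbf x}\in P\cap G$. Given $\mathbf y\in T(\bar{\mathbf x})$, choose $\mathbf y_n\in T(\mathbf x_n)$ tending to $\mathbf y$. Then $\mathbf y_n\in G$ and $F_1(\mathbf x_n,\mathbf y_n)=0$, so (2.3) gives $F_2(\mathbf x_n,\mathbf y_n)+\varepsilon_n\ge0$. Hence $F_2(\bar{\mathbf x},\mathbf y)\ge0$, and $\bar{\mathbf x}$ is a solution by (2.1). □

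Example 3.3 shows that lower semicontinuity of $T$ cannot be omitted. The assumption on $F_2$ cannot be weakened to (vi) either.

**Example 3.6** (Level closedness of $F_2$ in its first variable is not enough) Take $X,\Lambda,K_1,K_2,f$ from Example 3.3, and let
$$
F_1\bigl((x,\lambda),(y,\mu)\bigr)=(x-y)^2(x+y-1)^2,\qquad
F_2\bigl((x,\lambda),(y,\mu)\bigr)=\begin{cases}x-1&\text{if }y=1,\\0&\text{if }y<1.\end{cases}
$$
Each $F(\cdot,\mathbf y)$ is continuous, so (i)-(vi) hold. Also $P=Y$, and $T(x,\lambda)=\{x,1-x\}\times\Lambda$ is lsc. For $x>0$, $F_2$ vanishes wherever $F_1$ does, so $(x,\lambda)$ is a solution. For $x=0$ and $y=1$ we have $F=(0,-1)$. Again the solutions $(1/n,\bar\lambda)$ tend to a point that is not a solution.

## 4 Optimization problems with lexicographic equilibrium constraints

Given $g:Y\to(-\infty,\infty]$, let (OPLEC) be the problem of minimizing $g$ over $G$. Its approximating sequences are defined as in Definition 2.1, with (2.3) replaced by
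$$
g(\mathbf x_n)\le g(\mathbf y)+\varepsilon_n\quad\forall\mathbf y\in G.\tag{4.1}
$$
In [10], the next result is deduced from the main theorem. It remains true, and follows directly from Lemma 3.1.

**Theorem 4.1** ([10, Theorem 4.1]) *Let $X$ be compact, let* (i)-(iv) *hold, and let $g$ be lower pseudocontinuous at every point of $X\times\{\bar\lambda\}$. If* (OPLEC) *has a solution, then it is well-posed at $\bar\lambda$. If, moreover, $S_f(\bar\lambda)$ is a singleton and the problem has a unique solution $(\bar x,\bar\lambda)$, then it is uniquely well-posed at $\bar\lambda$.*

*Proof* By Lemma 3.1, an approximating sequence has a subsequence $\{\mathbf x_n\}$ tending to some $\bar{\mathbf x}\in G$ with parameter $\bar\lambda$. If $g(\mathbf y)<g(\bar{\mathbf x})$ for some $\mathbf y\in G$, then pseudocontinuity and (4.1) give
$$
g(\mathbf y)<\liminf_n g(\mathbf x_n)\le g(\mathbf y),
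$$
which is impossible. So $\bar{\mathbf x}$ minimizes $g$ over $G$. The last assertion is proved exactly as Theorem 3.2(c). □

## 5 Conclusions

For solvable problems on a compact metric space, under hypotheses (i)-(vi), one subsequence argument proves the uniqueness assertion of [10, Theorem 3.2]. It also proves the well-posedness assertion for componentwise approximating sequences. For lexicographic approximating sequences that assertion is false in general, and it holds precisely when (vii) does. A sufficient repair is to add, at the upper level, the analogues of conditions (ii) and (iv).
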